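# Potential Reduction for Schatten Quasi-Norm Minimization: A Phase Transition at p = 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten $p$ regularization, with $0<p<1$, is used in sensor network localization to push the solution of a semidefinite relaxation towards low rank. The potential reduction algorithm of Ji, Sze, Zhou, So and Ye finds an $\epsilon$-first-order critical point of the regularized problem in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations for every such $p$. We ask where this algorithm actually stops on a fixed instance as $\epsilon\to0$. The answer changes at $p=1/2$.

Suppose that the feasible set is compact, strictly feasible and at least two-dimensional, that its boundary matrices all have corank one, and that the objective is positive and not constant on the boundary. Then the following hold for almost every starting point. For $p<1/2$, the algorithm takes $\Theta(\log\epsilon^{-1})$ iterations and its outputs converge to a non-stationary point. For $p=1/2$, no limit point of the outputs is stationary. For $p>1/2$, every limit point is stationary and the algorithm takes $\Theta(\epsilon^{-1})$ iterations.

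For $p<1/2$, stalling also occurs from suitable starts near every nondegenerate extreme point, of any corank. A tighter stopping test makes all nondegenerate limit points stationary for every $p$. Finally, we give a network with three anchors and two sensors that the algorithm localizes from almost every start if and only if $p>1/2$.

# Chapter 1. Introduction

## 1.1 Background and motivation

In Sensor Network Localization (SNL), the positions of sensors must be recovered from a few known anchors and some measured distances. The semidefinite relaxation of Biswas and Ye [2] solves this problem on uniquely localizable networks [12]. On other networks it returns a matrix whose rank is too high. Ji et al. [8] and Sze [13] therefore added the concave penalty $\operatorname{tr}Z^p$ and designed a potential reduction algorithm for the resulting problem.

Their guarantee has the same dependence on the tolerance $\epsilon$ for every $p$. Yet the experiments in [13, §4.3.3] show that $p$ matters, and that small values perform poorly although they approximate the rank best. No theory for the choice of $p$ is offered there, and the default is $p=1/2$.

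The guarantee cannot distinguish the exponents, because every extreme point of the feasible set is a first-order critical point in the sense of [13]. In the vector problem on which the algorithm is modeled, this is harmless, since every vertex is a local minimizer [6]. The extreme points of a semidefinite program, however, can form curved manifolds along which the objective keeps decreasing. This leads to our question:

*For which $p$ does the algorithm follow the boundary to a stationary point, and for which $p$ does it stop where it lands?*

We show that the threshold is $1/2$. The intuition is as follows. At distance $w$ from a curved boundary, one step can move about $w$ towards the boundary or about $\sqrt w$ along it. The first move gains about $w^p$ in the objective, and the second about $\sqrt w$. The barrier cancels the first gain when $w^p\approx\epsilon$. At that depth, the stopping test can detect a small slope along the boundary only if $p>1/2$.

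Theorem 3.4 gives the full transition when all boundary matrices have corank one. On such instances, the bound of [8, 13] is tight in $\epsilon$ up to its logarithm for $p>1/2$, and exponentially too large for $p<1/2$. Theorems 3.1–3.3 give local statements on general feasible sets. Theorem 4.1 shows that the threshold can decide whether a network is localized.

The closest earlier work concerns affine scaling with a linear objective. Vanderbei [14], Muramatsu [10], and Muramatsu and Vanderbei [11] gave examples in which it converges to a non-optimal boundary point. Lemma 3.2(b) below is a form of their jamming phenomenon. Those methods have no barrier term in the search direction, and our question is whether that term frees the iterates before the algorithm stops.

For non-convex objectives, Haeser, Liu and Ye [7] pointed out the weakness of scaled optimality conditions on the orthant. Dvurechensky and Staudigl [5] obtained approximate KKT points on general cones, with Schatten regularization as a motivating example. Chen, Li and So [3] showed that Bregman methods can remain near non-stationary points for any prescribed finite time. Ding and Toh [4] studied escape from such points for interior flows with locally Lipschitz objectives. To our knowledge, neither the threshold in $p$ nor the two iteration counts have appeared before.

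Chapter 2 describes the model and the algorithm. Chapter 3 contains the analysis. Chapter 4 applies it to a network, and Chapter 5 states what remains open.

## 1.2 Preliminaries

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. The corank of $Z\in\mathcal S^n$ is $n-\operatorname{rank}Z$. The letter $c$ denotes positive constants that may change from line to line. Constants may depend on the instance, the starting point and the fixed parameters, but never on $\epsilon$.

We use the standard fact that a nonzero real-analytic function on a connected open set vanishes only on a null set.

# Chapter 2. The Schatten p-regularized SDP

## 2.1 Formulation and assumptions

Given $\mu>0$ and $0<p<1$, the problem is
$$
\text{minimize }\ \pi(Z)=\langle C,Z\rangle+\mu\operatorname{tr}Z^p
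\quad\text{over}\quad
\mathcal F=\{Z\succeq0:\langle A_i,Z\rangle=b_i\ \text{ for all }i\}.
$$
Let $L=\{H\in\mathcal S^n:\langle A_i,H\rangle=0\text{ for all }i\}$, and let $\mathcal F^\circ$ be the set of positive definite feasible matrices. We assume throughout that:

1. $\mathcal F$ is compact and $\mathcal F^\circ$ is nonempty.
2. $\pi>0$ on $\mathcal F$, as is the case when $\langle C,Z\rangle\ge0$ on $\mathcal F$.
3. $\dim L\ge2$.

Boundary, openness and Lebesgue measure refer to the affine hull of $\mathcal F$. Since $\pi$ is strictly concave, it has a unique maximizer $Z^{\max}$. We put $\Omega=\mathcal F^\circ\setminus\{Z^{\max}\}$, which is open and connected.

## 2.2 Stationary points

**Definition 2.1.** A point $Z\in\mathcal F$ is *stationary* if there is $Y\in L^\perp$ such that
$$Z(C-Y)+\mu pZ^p=0.\tag{2.1}$$

Fix $\bar Z\in\mathcal F$ of corank $k$. For $Z$ near $\bar Z$, let $U$ and $V$ be orthonormal bases, analytic in $Z$, of the spectral subspaces of the $n-k$ largest and the $k$ smallest eigenvalues. For a symmetric matrix $H$, put
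$$H_{11}=U^THU,\qquad H_{12}=U^THV,\qquad H_{22}=V^THV.$$
Let $\Lambda=Z_{11}$ and $W=Z_{22}$. When $W\succ0$, let $w$ be its largest eigenvalue and $\kappa$ its condition number. We split the objective as
$$\pi=f+\mu\operatorname{tr}W^p,\qquad f=\langle C,Z\rangle+\mu\operatorname{tr}\Lambda^p.$$
The function $f$ is analytic near $\bar Z$, with $\nabla f=C+\mu pU\Lambda^{p-1}U^T$.

The point $\bar Z$ is extreme exactly when no nonzero $H\in L$ satisfies $HV=0$ at $\bar Z$. Equivalently,
$$\|H\|\le c(\|H_{12}\|+\|H_{22}\|)\qquad(H\in L).\tag{2.2}$$

**Definition 2.2.** Following [1], $\bar Z$ is *nondegenerate* if $H\mapsto H_{22}$ maps $L$ onto $\mathcal S^k$. Equivalently,
$$\|Y\|\le c(\|Y_{11}\|+\|Y_{12}\|)\qquad(Y\in L^\perp).\tag{2.3}$$
A nondegenerate extreme point is called *simple*.

These properties of the block maps persist, with uniform constants, for $Z$ near $\bar Z$. Every point of corank one is nondegenerate: take $H=Z'-\bar Z$ with $Z'\in\mathcal F^\circ$.

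Near a nondegenerate point, let $\sigma(Z)$ be the norm of the projection of $\nabla f$ onto $\{H\in L:H_{22}=0\}$. This subspace has constant dimension, so $\sigma$ is continuous. Moreover,
$$\sigma\le\|B_{11}\|+2\|B_{12}\|\qquad\text{whenever }B\in\nabla f+L^\perp.\tag{2.4}$$

**Lemma 2.1.** *Near a nondegenerate point of corank $k$, the feasible matrices of corank $k$ form an analytic manifold $\mathcal M=\{W=0\}$. A point of $\mathcal M$ is stationary if and only if $\sigma=0$ there, that is, if and only if it is a critical point of $\pi|_{\mathcal M}$. In particular, nondegenerate local minimizers are stationary.*

*Proof.* Differentiating $W=V^TZV$ and using $ZV=VW$ gives
$$W(Z+H)=W+H_{22}+O(\|W\|\|H\|+\|H\|^2).\tag{2.5}$$
Thus $W$ is a submersion near $\bar Z$, and $\mathcal M$ has tangent space $\{H\in L:H_{22}=0\}$. On $\mathcal M$ we have $\pi=f$. The gradient $\nabla f$ is orthogonal to the tangent space exactly when $\nabla f-Y$ has zero $11$ and $12$ blocks for some $Y\in L^\perp$. This is (2.1). □

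We call a simple point *flat* if $\pi$ is constant on $\mathcal M$ near it. This includes the case $\dim\mathcal M=0$.

The first-order critical points of [13, Definition 3.1] are those satisfying only the $11$ block of (2.1). By duality, (2.2) says that $Y\mapsto Y_{11}$ maps $L^\perp$ onto $\mathcal S^{n-k}$. Hence every extreme point satisfies that weaker condition.

## 2.3 Algorithm architecture

For $Z\in\mathcal F^\circ$, let $P_Z$ be the orthogonal projection onto $L_Z=Z^{-1/2}LZ^{-1/2}$, and define
$$G_\tau(Z)=P_Z\big(Z^{1/2}CZ^{1/2}+\mu pZ^p-\tau I\big).$$
Fix a threshold $\theta\in(0,1]$ and a step length $\beta\in(0,\theta/2]$.

> **Algorithm 1.** Given $Z_0\in\mathcal F^\circ$ and $\epsilon>0$, set $Z=Z_0$ and $\rho=(n+\sqrt n)/\min\{p,\epsilon\}$.
>
> 1. Set $\tau=\pi(Z)/\rho$ and $G=G_\tau(Z)$.
> 2. If $\|G\|<\theta\tau$, return $Z$.
> 3. Set $D=-\beta G/\|G\|$, replace $Z$ by $Z^+=Z^{1/2}(I+D)Z^{1/2}$, and go to step 1.

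For $\theta=1$ this is Algorithm 1 of [13], where $\beta=1/3$ is suggested. Our results include $\theta=1$ unless stated otherwise. We denote the output by $\hat Z(\epsilon)$ and the number of iterations by $J(\epsilon)$. Limits of outputs are taken as $\epsilon\to0$ with $Z_0$ fixed. Every step satisfies
$$\tfrac12Z\preceq Z^+\preceq\tfrac32Z.\tag{2.6}$$

Taking $\rho=\infty$, that is $\tau=0$, gives the affine scaling map $T(Z)=Z^+$. By concavity, $G_0\ne0$ on $\Omega$, so $T$ is analytic there. We call $(T^jZ_0)_{j\ge0}$ the *orbit* of $Z_0$.

**Lemma 2.2.**

(a) *Each iteration reduces $\phi=\rho\log\pi-\log\det Z$ by at least $\beta\theta/2$. Hence $J(\epsilon)=O(1/(\beta\theta\epsilon))$.*

(b) *The orbit of $Z_0\in\Omega$ stays in $\Omega$ and has all its limit points on the boundary. For fixed $j$, the $j$-th iterate of Algorithm 1 exists for small $\epsilon$ and tends to $T^jZ_0$.*

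*Proof.* Part (a) is the estimate of [8, 13]. Concavity of $\log\pi$ and the inequality $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$ give
$$\phi(Z^+)-\phi(Z)\le\langle G,D\rangle/\tau+\beta^2\le-\beta\theta/2.$$
The total decrease is $O(\rho)$, because $\pi$ is bounded away from zero and $\det Z$ is bounded above.

For (b), concavity gives $\pi(TZ)\le\pi(Z)-\beta\|G_0(Z)\|$. So the orbit stays away from $Z^{\max}$, and $G_0\to0$ along it. This excludes interior limit points. The last assertion follows by continuity. □

**Definition 2.3.** A start $Z_0\in\Omega$ is *regular* if its orbit converges to a simple point $Z_\infty$, and the condition number $\kappa$, taken relative to $Z_\infty$, stays bounded along the orbit.

# Chapter 3. Correctness and Complexity Analysis

## 3.1 The search direction near the boundary

**Lemma 3.1.** *Let $\bar Z$ be simple and $K\ge1$. The following hold for all $\tau\in[0,1]$ and all $Z\in\mathcal F^\circ$ near $\bar Z$ with $\kappa\le K$.*

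(a) *If $D\in L_Z$, $\|D\|\le1$ and $H=Z^{1/2}DZ^{1/2}$, then*
$$\|H\|+\|D_{11}\|\le c\sqrt w,\qquad|\langle\nabla f,H\rangle|\le c\sqrt w\,(\sigma+\sqrt w).$$

(b) *With $N=\mu pW^p-\tau I$, we have*
$$\|G_\tau(Z)-VNV^T\|\le c\sqrt w\,(\sigma+\sqrt w+w^p+\tau).$$

*Proof.* (a) We have $H_{12}=O(\sqrt w)$ and $H_{22}=O(w)$. So (2.2) bounds $H$, and hence also $D_{11}=\Lambda^{-1/2}H_{11}\Lambda^{-1/2}$. By nondegeneracy, there is $H'\in L$ with $H'_{22}=H_{22}$ and $\|H'\|\le cw$. The second bound follows from $|\langle\nabla f,H-H'\rangle|\le\sigma\|H-H'\|$.

(b) Write
$$G_\tau=P_Z(Z^{1/2}\nabla fZ^{1/2})-\tau P_Z(UU^T)+P_Z(VNV^T).$$
Test the first two terms against unit vectors of $L_Z$. By (a), their norms are at most $c\sqrt w(\sigma+\sqrt w)$ and $c\tau\sqrt w$.

For the third term, choose $H\in L$ with $H_{22}=W^{1/2}NW^{1/2}$ and $\|H\|\le cw\|N\|$. Then $Z^{-1/2}HZ^{-1/2}\in L_Z$ has $22$ block $N$. Its other blocks are $O(\sqrt w\|N\|)$, since $\kappa\le K$. Thus $VNV^T$ is within $c\sqrt w(w^p+\tau)$ of $L_Z$. □

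Since $L_Z^\perp=Z^{1/2}L^\perp Z^{1/2}$, we can also write
$$G_\tau=Z^{1/2}BZ^{1/2}+\mu pVW^pV^T-\tau I\qquad\text{for some }B\in\nabla f+L^\perp.\tag{3.1}$$
This gives sharper information in corank one.

**Lemma 3.2.** *Let $\bar Z$ be an extreme point of corank one. The following hold for $Z\in\mathcal F^\circ$ near $\bar Z$ and small $\tau\ge0$.*

(a) *We have $G_{22}=\mu pw^p-\tau+O(w)$, and the other blocks of $G$ are $O(\sqrt w)$. If $\bar Z$ is not stationary, then $\|G_{12}\|\ge\sqrt w/c$.*

(b) *For $\tau=0$, we have $w^+\le(1-\beta^2/4)w$. Every start near $\bar Z$ is therefore regular, and its limit has corank one and lies within $c\sqrt w$ of the start.*

(c) *Suppose that $p=1/2$, or that $p>1/2$ and $\bar Z$ is not stationary. For all sufficiently large constants $A$, the steps of Algorithm 1 satisfy*
$$w\ge A\rho^{-2}\ \Rightarrow\ w^+\le(1-\beta^2/4)w,\qquad w\le A^{-1}\rho^{-2}\ \Rightarrow\ w^+\ge(1+\beta/2)w.$$

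*Proof.* (a) Lemma 3.1 gives $G_{11},G_{12}=O(\sqrt w)$. In (3.1), this means $B_{11}=O(\sqrt w+\tau)$ and $B_{12}=O(1)$. By (2.3), $B$ is bounded, which gives the formula for $G_{22}$. If $\sigma(\bar Z)>0$, then (2.4) bounds $\|B_{12}\|$ below, and $G_{12}=\sqrt w\,\Lambda^{1/2}B_{12}$.

For the other parts, put $t=D_{22}=-\beta G_{22}/\|G\|$. By Lemma 3.1(a), we have $D_{11}=O(\sqrt w)$, and a step changes $\det\Lambda$ by a factor $1+O(\sqrt w)$. Now use $\det Z^+=\det Z\,\det(I+D)$ and $2\|D_{12}\|^2=\beta^2-t^2+O(w)$ to obtain
$$\frac{w^+}{w}=1+t+\frac{t^2-\beta^2}{2}+O(\sqrt w).\tag{3.2}$$

(b) Here $-\beta\le t\le0$, so (3.2) gives the decrease. The step lengths are $O(\sqrt w)$, so they are dominated by a geometric series. The orbit thus stays near $\bar Z$ and converges to a point of $\mathcal M$, which is simple.

(c) Recall that $\tau$ is of order $1/\rho$. Let $w\ge A\rho^{-2}$. If $p=1/2$, then $G_{22}>0$ for large $A$, so $t\le0$. In the other case, $G_{22}\ge-\tau$ and $\|G\|\ge\sqrt w/c$, so $t\le c/\sqrt A$. Either way, (3.2) gives the first implication.

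If $w\le A^{-1}\rho^{-2}$, then $G=-\tau VV^T+O(\tau/\sqrt A)$, because $w^p\le\sqrt w$. Hence $t\ge\beta-c/\sqrt A$, and (3.2) gives the second implication. □

## 3.2 Exponents p ≤ 1/2

**Proposition 3.1.** *Let $\bar Z$ be simple and $K\ge4$. Suppose that $p<1/2$, or that $p=1/2$ and $\bar Z$ is stationary. Then there are a neighborhood $\mathcal U$ of $\bar Z$ and a constant $c$ with the following property.*

*Let $Z_0\in\mathcal U\cap\mathcal F^\circ$ satisfy $\kappa(Z_0)\le K$ and $\rho\,w(Z_0)^p\ge1/K$. Then all iterates have $\kappa\le K$ and lie within $c\sqrt{w(Z_0)}$ of $Z_0$. If $\rho<\infty$, the algorithm stops within $c\log\rho$ iterations, at a point with $w\le c\rho^{-1/p}$. If $\rho=\infty$, then $w$ decreases by a fixed factor at each step.*

*Proof.* Let $w_1\ge\dots\ge w_k$ be the eigenvalues of $W$, and put
$$a_i=\mu pw_i^p,\qquad\tau_0=\pi(\bar Z)/\rho,\qquad\nu=\min\{1/8,\ \mu p/(K\pi(\bar Z))\}.$$
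We work in a small ball around $\bar Z$ on which $\tau_0/2\le\tau\le2\tau_0$. The start satisfies
$$\kappa\le K,\qquad a_1\ge\nu\tau_0.\tag{3.3}$$

*One step.* Under (3.3), both $\tau$ and $\|N\|$ are at most $ca_1$. Given $\delta>0$, Lemma 3.1 lets us shrink the ball so that (3.3) implies
$$\|G-VNV^T\|\le\delta a_1,\qquad|f(Z^+)-f(Z)|\le\delta a_1.\tag{3.4}$$
Indeed, $\sqrt w/w^p\to0$ if $p<1/2$, and $\sigma\to0$ in the other case. The constants $c$ and $\gamma>0$ below do not depend on $\delta$, which we take sufficiently small.

At a non-terminal iterate, $\tau\le\|G\|/\theta$ and $a_1-\tau\le\|G\|+\delta a_1$. Hence $\|G\|\ge\theta a_1/4$. It follows that $N\ne0$, and that $D$ is within $4\delta$ of $D^0=-\beta VNV^T/\|N\|$. Since $I+D^0\succeq I/2$,
$$(1-8\delta)(I+D^0)\preceq I+D\preceq(1+8\delta)(I+D^0).$$
So, up to reordering and factors in $[1-8\delta,1+8\delta]$, the small eigenvalues of $Z^+$ are
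$$w_i'=w_i\Big(1-\beta\,\frac{a_i-\tau}{\|N\|}\Big).\tag{3.5}$$
We draw three conclusions.

(i) *The bound $\kappa\le K$ is preserved.* For $i<j$, we have $w_j'/w_i'\le3$ and $w_i'/w_j'\le w_i/w_j$. If $w_i/w_j>3$, then
$$a_i-a_j\ge(1-3^{-p})K^{-p}a_1\ge\|N\|/c,$$
so $w_i'/w_j'\le(1-\gamma)K$. All ratios are therefore at most $\max\{3,(1-\gamma)K\}<K$, which leaves room for the factors $1\pm8\delta$.

(ii) *If $a_1\ge4K^p\tau_0$, then $w^+\le(1-\gamma)w$.* Here every $a_i-\tau$ is at least $a_i/2\ge\|N\|/c$.

(iii) *If $a_1\le\tau_0/4$, then $w^+\ge w$.* Here every $\tau-a_i$ is at least $\tau/2\ge\|N\|/c$.

By (i), (iii) and (2.6), condition (3.3) persists while the iterates remain in the ball.

*The whole run.* By (ii), $w$ decreases geometrically until $a_1<4K^p\tau_0$. By Lemma 3.1(a), this first phase covers a distance $O(\sqrt{w(Z_0)})$. It lasts $O(\log\rho)$ steps, or forever if $\rho=\infty$.

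Afterwards, $\nu\tau_0\le a_1\le6K^p\tau_0$. Over any $m$ steps of this second phase, $\log\det Z$ changes by $O(1)$ and $\operatorname{tr}W^p$ by $O(\tau_0)$. By (3.4), $f$ changes by $O(m\delta\tau_0)$. Lemma 2.2(a) then gives
$$m\beta\theta/2\le c(1+m\delta).$$
For small $\delta$, this forces $m=O(1)$. Since $w\le c\,w(Z_0)$ in this phase, it also covers a distance $O(\sqrt{w(Z_0)})$. For small $\mathcal U$, the iterates therefore never leave the ball.

At the terminal iterate, $a_1-\tau\le\theta\tau+\delta a_1$. Hence $w\le c\rho^{-1/p}$. □

**Theorem 3.1.** *Let $p<1/2$.*

(a) *The regular starts form an open set. For each of them, $J(\epsilon)=\Theta(\log\epsilon^{-1})$ and $\hat Z(\epsilon)\to Z_\infty$.*

(b) *Let $\bar Z$ be simple and $Z'\in\mathcal F^\circ$. For small $t>0$, the start $(1-t)\bar Z+tZ'$ is regular. Its limit has the same rank as $\bar Z$ and lies within $O(\sqrt t)$ of $\bar Z$.*

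*Proof.* Proposition 3.1 with $\rho=\infty$ shows that every start in $\mathcal U$ with $\kappa\le K$ is regular, with limit in $\mathcal M$. The starts in (b) are of this kind. Indeed, by Weyl's inequalities their small eigenvalues lie between $t\lambda_{\min}(Z')$ and $t\lambda_{\max}(Z')$. This proves (b).

Now let $Z_0$ be regular. Apply the proposition at $Z_\infty$, with $K$ strictly larger than the bound on $\kappa$. For each large $j$, the point $T^jZ_0$ and all points near it lie in $\mathcal U$ and have $\kappa\le K$. This proves openness.

By Lemma 2.2(b), the proposition also applies to the $j$-th iterate of Algorithm 1 for small $\epsilon$. Thus $J(\epsilon)=O(\log\epsilon^{-1})$, and
$$\limsup_{\epsilon\to0}\|\hat Z(\epsilon)-T^jZ_0\|\le c\sqrt{w(T^jZ_0)}.$$
Letting $j\to\infty$ gives convergence. The output has an eigenvalue of size $O(\epsilon^{1/p})$, so (2.6) gives the lower bound on $J(\epsilon)$. □

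Part (b) concerns the use of the algorithm to refine the solution of another method, as in [13, §4.3.4]. If that solution is simple and $p<1/2$, then such a warm start does not lower the rank, whether or not the solution is stationary.

## 3.3 Exponents p > 1/2

The next estimate holds for every $p$, and it allows $\theta$ and $\beta$ to depend on $\epsilon$.

**Proposition 3.2.** *Suppose that $\theta\le\bar\theta<1$ and $\theta\epsilon^{1-1/(2p)}\to0$. If a sequence of outputs converges to a nondegenerate point $\bar Z$, then along that sequence*
$$\sigma(\hat Z(\epsilon))=O\big(\epsilon+\theta\epsilon^{1-1/(2p)}\big).$$
*In particular, $\bar Z$ is stationary.*

*Proof.* Read (3.1) in an eigenbasis of the output, where $\|G\|<\theta\tau$. The $11$ block gives $B_{11}=O(\tau)$. The diagonal of the $22$ block gives $w_i\|B\|+\mu pw_i^p\ge(1-\bar\theta)\tau$, so
$$w_i\ge c^{-1}\min\{\tau^{1/p},\ \tau/\|B\|\}.\tag{3.6}$$
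The $12$ block then gives
$$\|B_{12}\|\le c\theta\tau/\sqrt{w_k}\le c\theta\tau^{1-1/(2p)}+c\sqrt{\tau\|B\|}.$$
By (2.3), $\|B\|\le c(1+\sqrt{\tau\|B\|})$, so $B$ is bounded. For small $\tau$, (3.6) now reads $w_i\ge\tau^{1/p}/c$. Hence $\|B_{12}\|\le c\theta\tau^{1-1/(2p)}$, and (2.4) finishes the proof. □

**Theorem 3.2.** *Let $p>1/2$ and $Z_0\in\mathcal F^\circ$.*

(a) *Every limit point of the outputs that is interior, or extreme of corank one, is stationary. If $\theta<1$, every nondegenerate limit point is stationary.*

(b) *If $Z_0$ is regular and $Z_\infty$ is a non-stationary point of corank one, then $J(\epsilon)=\Theta(\epsilon^{-1})$.*

*Proof.* The assertion for $\theta<1$ is Proposition 3.2. At an interior limit point, continuity gives $G_0=0$, which is stationarity.

Let $\bar Z$ be a non-stationary extreme point of corank one. Choose $r>0$ so that Lemmas 3.1 and 3.2 hold within distance $3r$ of $\bar Z$. We claim that, for small $\epsilon$, the algorithm does not stop within distance $2r$ of $\bar Z$.

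Suppose that it stops there, at the iterate $Z_m$. By Lemma 3.2(a),
$$\tau^2>\|G\|^2\ge\tau^2-c\tau w^p+w/c.$$
Hence $w(Z_m)\le c\rho^{-1/(1-p)}$, which is $o(\rho^{-2})$ because $p>1/2$.

We follow the run backwards. Since $Z_{m-1}\preceq2Z_m$, we have
$$\|Z_m^{-1/2}(Z_{m-1}-Z_m)Z_m^{-1/2}\|\le2\beta\le1.$$
Lemma 3.1(a), applied at $Z_m$, gives $\|Z_{m-1}-Z_m\|\le c\sqrt{w(Z_m)}$. Also, $w(Z_{m-1})\le2w(Z_m)\le A^{-1}\rho^{-2}$. So Lemma 3.2(c) applies at $Z_{m-1}$ and yields
$$w(Z_{m-1})\le w(Z_m)/(1+\beta/2).$$
By induction, all earlier iterates lie within $O(\sqrt{w(Z_m)})$ of $Z_m$ and have smallest eigenvalue at most $w(Z_m)$. This is impossible for the fixed matrix $Z_0$. The claim follows, and so does (a).

For (b), take $\bar Z=Z_\infty$ and fix a large $j$. For small $\epsilon$, the $j$-th iterate is close to $\bar Z$. By Lemma 3.2(c), $w$ then decreases geometrically and falls below $A\rho^{-2}$ while the iterates are still within $r$ of $\bar Z$.

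From then on, $w\le2A\rho^{-2}$ as long as the iterates stay within $3r$ of $\bar Z$. Each step therefore has length $O(1/\rho)$. By the claim, the iterates must still travel a distance of at least $r$, so $J(\epsilon)\ge\rho/c$. Lemma 2.2(a) gives the matching upper bound. □

Proposition 3.2 and Lemma 2.2(a) also show how to repair the algorithm for small exponents.

**Corollary 3.1.** *Let $p\le1/2$, and take $\theta=o(\epsilon^{1/(2p)-1})$ and $\beta=\theta/2$. Then $J(\epsilon)=O(1/(\epsilon\theta^2))$, and every nondegenerate limit point of the outputs is stationary. For $p=1/2$, one may take $\theta=1/\log\epsilon^{-1}$.*

## 3.4 Choice of initial point

We now show that a regular orbit almost never lands on a stationary point, unless that point is flat. The proof uses the invariant cone technique of hyperbolic dynamics. As in saddle-avoidance arguments [9], a local null set is then pulled back along the iteration.

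**Theorem 3.3.** *Let $\mathcal B$ be the set of regular starts whose limit $Z_\infty$ is stationary and not flat. If $p>1/2$, include only the starts whose limit has corank one. Then $\mathcal B$ is a null set.*

*Proof.* **Step 1: a normal form for $T$.** Let $\bar Z$ be simple and not flat, of corank $k$. Let $x\in\mathbb R^q$ be the orthogonal projection of $Z-\bar Z$ onto the tangent space of $\mathcal M$ at $\bar Z$. By (2.5), $(x,W)$ is an analytic chart. Write
$$W=v^2\Sigma,\qquad v>0,\qquad\operatorname{tr}\Sigma=k.$$

The map sending $H\in L$ to its $x$-component and its block $H_{22}$ is an isomorphism. Denote its inverse by $(\xi,S)\mapsto E\xi+FS$, where $E$ and $F$ are analytic in $Z$. We parametrize steps by
$$H=vE\xi+v^2F(\Sigma^{1/2}S\Sigma^{1/2}).$$
Then $D=Z^{-1/2}HZ^{-1/2}$ has blocks
$$D_{11}=O(v),\qquad D_{12}=\Lambda^{-1/2}(E\xi)_{12}\Sigma^{-1/2}+O(v),\qquad D_{22}=S.$$
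So $\|D\|^2$ is a quadratic form in $(\xi,S)$ whose coefficients extend analytically in $(x,\Sigma,v)$ to a neighborhood of $(0,I,0)$. At $v=0$, it equals $\|S\|^2$ plus a form in $\xi$, which is positive definite by (2.2).

The derivative of $\pi$ along $H$ is
$$\mu pv^{2p}\big[\langle\Sigma^p,S\rangle+\langle z,(\xi,S)\rangle\big],\qquad z=(v^{1-2p}g,\ v^{2-2p}h).\tag{3.7}$$
Here $g=E^*\nabla f/(\mu p)$ is analytic in $(x,W)$, and $h=\Sigma^{1/2}(F^*\nabla f)\Sigma^{1/2}/(\mu p)$ is analytic in $(x,\Sigma,v)$.

Up to a constant factor, $g(x,0)$ is the gradient of $\pi|_{\mathcal M}$ in the coordinate $x$. Since $\bar Z$ is not flat, the set $\mathcal C=\{x:\|x\|\le x_0,\ g(x,0)=0\}$ is null for small $x_0$.

The step of $T$ minimizes the bracket in (3.7) subject to $\|D\|\le\beta$. Regard $z$ as an independent variable. The minimizer $(\xi,S)$ is then analytic in $(x,\Sigma,v,z)$ near $(0,I,0,0)$. When $(v,z)=0$, it equals $(0,-\beta\Sigma^p/\|\Sigma^p\|)$. By (2.5),
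$$W^+=v^2\Sigma^{1/2}(I+S)\Sigma^{1/2}+O(|v|^3+v^2\|\xi\|^2).$$
Thus the analytic function $W^+$ is divisible by $v^2$. At $(v,z)=0$, the quotient equals $\Sigma(I-\beta\Sigma^p/\|\Sigma^p\|)$. Write this matrix as $e^{2\psi(\Sigma)}\Phi(\Sigma)$ with $\operatorname{tr}\Phi(\Sigma)=k$. We obtain
$$x^+=x+vR_1,\qquad\Sigma^+=\Phi(\Sigma)+R_2,\qquad\log v^+=\log v+\psi(\Sigma)+R_3,\tag{3.8}$$
where the $R_i$ are analytic in $(x,\Sigma,v,z)$ and vanish when $(v,z)=0$. In particular, their derivatives in $x$ and $\Sigma$ are $O(v+\|z\|)$. We take $x_0$ small enough for (3.8) to hold on $\|x\|\le x_0$.

Put $b=\beta/\sqrt k$. Expanding at $\Sigma=I$ in traceless directions gives
$$\Phi(I)=I,\qquad\Phi'(I)=\lambda\,\mathrm{Id},\qquad e^{2\psi(I)}=1-b,\qquad\psi'(I)=0,$$
where $\lambda=(1-(1+p)b)/(1-b)\in(0,1)$.

**Step 2: orbits that start in $\mathcal B$.** Along such an orbit, $w$ eventually decreases by a fixed factor at each step. This is Proposition 3.1 if $p\le1/2$, and Lemma 3.2(b) otherwise. Hence $\|T^jZ_0-Z_\infty\|=O(v_j)$. Since $g$ vanishes at $Z_\infty$, we get $g(x_j,W_j)=O(v_j)$.

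Moreover, $\Sigma_j\to I$. This is trivial for $k=1$, so let $p\le1/2$. Then (3.5) holds with $\tau=0$, and $\delta\to0$ along the orbit. As $(1+p)\beta<1$, the update (3.5) preserves the order of the eigenvalues. Consequently,
$$\kappa_{j+1}\le(1+o(1))\,\kappa_j\big(1-b(1-\kappa_j^{-p})\big),$$
which forces $\kappa_j\to1$.

For a given chart, let $\mathcal B(m,\eta)$ be the Borel set of points whose entire orbit lies in the chart and satisfies
$$\|x_j\|\le x_0,\qquad\|\Sigma_j-I\|\le\eta,\qquad v_j\le\eta,\qquad\|g(x_j,W_j)\|\le mv_j.$$
Countably many pieces $\{W=0,\ \|x\|<x_0\}$ cover the simple points that are not flat. For each of these charts and each integer $m$, choose any $\eta>0$. By the above, every orbit starting in $\mathcal B$ enters one of the resulting sets $\mathcal B(m,\eta)$.

**Step 3: $\mathcal B(m,\eta)$ is null for small $\eta$.** Constants may now depend on $m$, but not on $\eta$. Put $\alpha=\min\{1,2-2p\}$. Along orbits in $\mathcal B(m,\eta)$, both $z$ and the $R_i$ are $O(v^\alpha)$. So $v_{j+1}\le\gamma_0v_j$ for a constant $\gamma_0<1$. Also, $x_j$ converges to some $x_\infty\in\mathcal C$, with
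$$\|x_j-x_\infty\|\le cv_j^{1+\alpha}.\tag{3.9}$$

Take two distinct points of $\mathcal B(m,\eta)$ with the same $W$, and mark the second orbit by primes. Put
$$d_j=\|x_j-x_j'\|,\qquad e_j=\|\Sigma_j-\Sigma_j'\|+|\log v_j-\log v_j'|.$$
Thus $d_0>0$ and $e_0=0$. Suppose that
$$v_je_j\le d_j\le v_j.\tag{3.10}$$
Then $e_j\le1$, so $v_j$ and $v_j'$ are comparable. The definition of $z$ and the bound $\|g\|\le mv$ give
$$\|z_j-z_j'\|\le cv_j^{1-2p}(d_j+v_je_j)\le cv_j^{\alpha-1}d_j.$$
Also, $|v_j-v_j'|\le cd_j$. By the bounds on the derivatives of the $R_i$, each $R_i$ differs between the two orbits by at most $cv_j^{\alpha-1}d_j$. Choose $\eta$ so that $\lambda+c\eta\le1$. Then (3.8) yields
$$d_{j+1}\ge(1-cv_j^\alpha)d_j,\qquad e_{j+1}\le e_j+cv_j^{\alpha-1}d_j.$$
For small $\eta$, it follows that
$$v_{j+1}e_{j+1}\le\gamma_0(1+c\eta^\alpha)d_j\le d_{j+1}.$$

So (3.10) persists until $d_j>v_j$ for the first time. Up to and including that time, $d_j\ge d_0/2$, because $\sum_jv_j^\alpha\le c\eta^\alpha$. Since $v_j\to0$, such a time $j$ exists. At that time, $v_j'$ is still comparable to $v_j$. By (3.9), for small $\eta$,
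$$\|x_\infty-x_\infty'\|\ge d_j-cv_j^{1+\alpha}\ge d_j/2\ge d_0/4.$$
Each slice of $\mathcal B(m,\eta)$ with $W$ fixed is therefore a Lipschitz image of a subset of $\mathcal C$. Such a slice is null in $\mathbb R^q$. By Fubini's theorem, $\mathcal B(m,\eta)$ is null.

**Step 4: pulling back.** We may assume that $\mathcal B$ is nonempty, so some chart contains a point $x^*\in\mathcal C$. Consider $T$ at $(x,\Sigma,v)=(x^*,I,v_0)$, in the coordinates $((x-x^*)/v_0,\ \Sigma,\ \log v)$. There, $v$, $z$ and their first derivatives are $O(v_0^\alpha)$. By (3.8), the derivative of $T$ tends to $\operatorname{diag}(\mathrm{Id},\lambda\,\mathrm{Id},1)$ as $v_0\to0$.

The Jacobian determinant of $T$ is thus a nonzero analytic function on the connected set $\Omega$. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets under $T$ are null. By Steps 2 and 3, $\mathcal B$ is null. □

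In particular, for $p<1/2$ and almost every regular start, the outputs converge to a point that is either flat or not a local minimizer.

## 3.5 Choice of parameter p

We call $\mathcal F$ *smooth* if all its boundary points have corank one. Examples include the ball $\{x:\|x\|\le1\}$ in any dimension, written as $\left(\begin{smallmatrix}I&x\\x^T&1\end{smallmatrix}\right)\succeq0$. Generic two-dimensional feasible sets are also smooth, because the matrices of corank at least two have codimension three.

**Theorem 3.4.** *Let $\mathcal F$ be smooth, and suppose that $\pi$ is not constant on its boundary. For each $p$, the following holds for almost every $Z_0\in\mathcal F^\circ$.*

(a) *If $p<1/2$, then $J(\epsilon)=\Theta(\log\epsilon^{-1})$ and the outputs converge to a non-stationary point.*

(b) *If $p=1/2$, then no limit point of the outputs is stationary.*

(c) *If $p>1/2$, then $J(\epsilon)=\Theta(\epsilon^{-1})$ and every limit point of the outputs is stationary.*

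*Proof.* Every boundary point is extreme. Otherwise there is a nonzero $H\in L$ with $HV=0$, and the maximal feasible segment in direction $H$ ends at points of larger corank. The boundary is a connected analytic manifold on which $\pi$ is analytic and not constant, so no point is flat.

By Lemmas 2.2(b) and 3.2(b), every start in $\Omega$ is regular. By Theorem 3.3, $Z_\infty$ is not stationary for almost every start. Parts (a) and (c) now follow from Theorems 3.1 and 3.2.

Let $p=1/2$, and suppose that a stationary point $\bar Z\ne Z_\infty$ is a limit point of the outputs. By compactness, Lemmas 3.1 and 3.2(c) hold with uniform constants near the whole boundary. Fix a large $j$. From its $j$-th iterate, the algorithm travels a distance $O(\sqrt{w(T^jZ_0)})$ before it either stops or enters the band
$$\tfrac12A^{-1}\rho^{-2}\le w\le2A\rho^{-2}.$$
It never leaves this band, and its steps there have length $O(1/\rho)$.

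The runs whose outputs tend to $\bar Z$ must therefore enter the band near $Z_\infty$ and travel within it. In particular, $\bar Z$ is a boundary point. Take $\mathcal U$ from Proposition 3.1 at $\bar Z$, with $K=\max\{4,\sqrt{2A}\}$.

For a small fixed $r>0$, each of these runs has an iterate in the band and in $\mathcal U$ whose distance from $\bar Z$ lies between $r$ and $2r$. By Proposition 3.1, the run stops within $O(1/\rho)$ of that iterate. This contradicts convergence to $\bar Z$. □

# Chapter 4. Localizability Result

Consider the anchors $(0,0)$, $(1,0)$ and $(0,1)$, and two sensors at
$$x_1=(u,1),\qquad x_2=(1,u),\qquad u=9/10.$$
Five distances are measured: from $x_1$ to the first two anchors, from $x_2$ to the first and third anchors, and between the sensors. We use the exact-measurement model of [13], in which $C=0$ and $\mu=1$. Its linear constraints leave two free entries:
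$$
Z(s,t)=\begin{pmatrix}I&X\\X^T&Y\end{pmatrix}=\begin{pmatrix}1&0&u&t\\0&1&s&u\\u&s&1+u^2&2u\\t&u&2u&1+u^2\end{pmatrix}.
$$
The true positions correspond to $Z^*=Z(1,1)$.

**Theorem 4.1.** *This network has a unique planar realization, and its semidefinite relaxation is not exact. For every $p\in(0,1)$, the matrix $Z^*$ is the only local minimizer of $\pi$. The outputs of Algorithm 1 converge to $Z^*$ for almost every start if and only if $p>1/2$.*

*Proof.* *The feasible set.* The Schur complement is
$$Y-X^TX=\begin{pmatrix}1-s^2&u(2-s-t)\\u(2-s-t)&1-t^2\end{pmatrix}.$$
It vanishes only at $s=t=1$, and it is positive definite at $s=t=9/10$. This proves the first assertion, and the assumptions of §2.1 hold. All boundary points other than $Z^*$ have corank one. They are extreme, since a maximal boundary segment would have two distinct endpoints of rank two.

Put $y=2-s-t$ and $\omega=(1-s)(1-t)$. Then
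$$\det Z=\omega(4-2y+\omega)-u^2y^2.$$
On $\mathcal F$, the arithmetic–geometric mean inequality gives $uy\le(y/2)(2-y/2)$, so $0\le y\le2/5$.

For $0<y<2/5$, the equation $\det Z=0$ has exactly one positive root $\omega(y)$. It satisfies $\omega(y)<y^2/4$ and
$$\omega'(y)=\frac{2\omega+2u^2y}{2\omega+4-2y}>0.$$
So the boundary consists of $Z^*$, the point $Z^\dagger=Z(4/5,4/5)$, and two open arcs joining them. Each arc is smoothly parametrized by $y$.

*The objective on the arcs.* Write $\det(I+\zeta Z)=1+e_1\zeta+\dots+e_4\zeta^4$. The trace $e_1$ is constant, and $e_4=0$ on the boundary. Summing principal minors gives
$$e_2=\text{const}+2y-y^2+2\omega,\qquad e_3=\text{const}+(2+u^2)(2y-y^2+2\omega)-4u^2y.$$
Along either arc, $e_2'>0$ and $e_3'\ge2.81\cdot1.2-3.24>0$. Now use the identity
$$\operatorname{tr}Z^p=c_p\int_0^\infty\log\det(I+\zeta Z)\,\zeta^{-1-p}\,d\zeta,\qquad c_p>0,$$
which follows for each eigenvalue by rescaling $\zeta$. It shows that $d\pi/dy>0$ on both arcs.

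Hence no point of the open arcs is stationary. The point $Z^\dagger$ strictly maximizes $\pi$ on the boundary, so it is stationary and not flat. Strict concavity excludes interior local minimizers. Thus $Z^*$ is the only local minimizer.

*The case $p\le1/2$.* Proposition 3.1 applies at $Z^\dagger$. For every start sufficiently near $Z^\dagger$, the outputs stay away from $Z^*$ as $\epsilon\to0$. These starts form a nonempty open set.

*The case $p>1/2$.* By Lemmas 2.2(b) and 3.2(b), the orbit of any $Z_0\in\Omega$ converges either to $Z^*$ or to a point of corank one. By Theorem 3.3, its limit differs from $Z^\dagger$ for almost every start. For such a start, fix $j$ with $\pi(T^jZ_0)<\pi(Z^\dagger)$.

Let $Z_j$ be the $j$-th iterate of Algorithm 1. Since $\phi$ decreases,
$$\log\pi(\hat Z(\epsilon))\le\log\pi(Z_j)+O(1/\rho).$$
Every limit point of the outputs therefore has value less than $\pi(Z^\dagger)$. It is neither $Z^\dagger$ nor $Z^{\max}$. By Theorem 3.2(a), it lies neither in $\Omega$ nor on an open arc. Hence it is $Z^*$. □

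# Chapter 5. Conclusion and Future Works

Besides controlling how well the penalty approximates the rank, the exponent $p$ determines where the potential reduction algorithm stops. Under the hypotheses of Theorem 3.4, the algorithm is fast and almost always stalls for $p<1/2$, while it is slow and reaches stationarity for $p>1/2$. The default value $p=1/2$ lies on the failing side. Corollary 3.1 repairs that case in $O(\epsilon^{-1}\log^2\epsilon^{-1})$ iterations.

These results are asymptotic in $\epsilon$ for a fixed instance, and we do not claim that they account for the numerical curves in [13]. Feasible sets of large networks are usually not smooth, and for them we have only the local statements of Chapter 3. Two questions remain open. The first is whether, for $p<1/2$ and generic data, almost every start is regular. The second is whether Theorem 3.2(a) holds at nondegenerate points of higher corank when $\theta$ is exactly $1$.
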